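# Changepoint Detection from Adaptively Collected Bandit Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Changepoint-based linear bandit algorithms test whether a regression parameter has changed. Their analyses usually rely on rounds chosen in advance, because the rounds chosen by the bandit depend on past noise. We determine what the adaptive rounds are worth. Suppose the Gram matrices before and after the change lie between $I$ and $\xi I$ in dimension $p$. For **every** set of possible changes, detection under arbitrary adaptive sampling is equivalent, up to universal constants, to detection under a fixed design at significance level $e^{-2-\Lambda}$, where
$$\Lambda=\Big(\frac{\xi-1}{\xi+1}\Big)^2p\log(1+\xi).$$
In particular, an unstructured change needs energy $\sqrt p+p\log\xi$ instead of $\sqrt p$. For $\xi\ge2$, even knowing the direction of the change does not improve the rate. If conditioning is checked on $k$ consecutive windows, the price decays geometrically in $k$, and we find the exact rate. We also treat a known baseline, and prove a sharp threshold $(p-1)\log T$ when no conditioning is assumed.

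## 1 Introduction

In a piecewise-stationary linear bandit, the mean reward is a linear function of a feature vector in $\mathbb R^p$, and the parameter jumps at unknown times. A common approach is to run a stationary algorithm such as LinUCB, test for a change, and restart after an alarm. Its success depends on how faint a change the test can find.

Multiscale-LinUCB (Ding, Hsieh and Sharpnack, 2020) scans the statistic of Chow (1960) over all cut points. It accepts an alarm when the Gram matrices on the two sides of the cut agree within a factor $\xi$. The analysis needs the tested rounds to be independent of the data, so only a preselected fraction $\sqrt{\log T/T}$ of the rounds is used for each arm. The authors point out this restriction, and in practice they pool the preselected rounds with those of LinUCB. This leaves a basic question open. When are adaptively collected rounds as good as preselected ones, and what is lost when they are not?

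In this paper, we answer the question for Gaussian rewards. We first reduce change detection under adaptive sampling to a classical fixed-design testing problem, for an arbitrary set of alternatives, and show that the reduction cannot be improved. Well conditioned Gram matrices turn out to be insufficient: the fixed-design rate for unstructured changes survives exactly when $\xi=1+O(p^{-1/2})$. A finer check repairs this. For fixed $\xi$, all fixed-design rates return once conditioning holds on slightly more than
$$k_*=\frac{\log p}{2\log\frac{\xi+1}{\xi-1}}$$
consecutive windows, and the constant in $k_*$ is sharp. We then extend the results to online scanning, to a known baseline, and to a policy known to the detector.

**Related Works:** Detect-and-restart methods include those of Wu et al. (2018), Cao et al. (2019), Xu et al. (2020) and Gerogiannis et al. (2026). The last three use forced exploration to guarantee detection. For fixed or i.i.d. designs, detection boundaries are classical (Baraud, 2002; Ingster and Suslina, 2003; Ingster et al., 2010). A central conclusion of that theory is that testing needs energy $\sqrt p$, while estimation needs energy $p$.

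For adaptive designs, Lai and Wei (1982) proved asymptotic normality in fixed dimension when the Gram matrix is close to a deterministic one. The confidence sets of Abbasi-Yadkori et al. (2011) give detection at energy $O(p\log(1+\xi))$ in our setting. The closest lower bounds are those of Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023). They show that adaptivity can cost logarithmic and dimensional factors in estimation and confidence bounds. To our knowledge, minimax detection boundaries under adaptive designs have not been determined, nor has their dependence on conditioning.

Several of our tools are borrowed. Predictable weights come from online debiasing (Deshpande et al., 2018). Completing a martingale to a deterministic variance is a standard device in martingale limit theory (Dvoretzky, 1972). Smoothing a test to withstand perturbations is randomized smoothing (Cohen et al., 2019). Sampling where two hypotheses predict the same reward is in the spirit of Harrison et al. (2012) and Lattimore (2023). We also use a variant of reflection coupling (Lindvall and Rogers, 1986).

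## 2 Methodology

### 2.1 Problem Formulation

Let $p\ge2$. There are two consecutive segments, each made of $k$ windows of $n$ rounds. The case $k=1$ is the usual two-sample problem. In round $t$, a *policy* chooses $x_t\in\mathbb R^p$ from the past data and its own randomness. The reward is
$$y_t=x_t^\top\theta+\varepsilon_t\quad\text{(first segment)},\qquad y_t=x_t^\top(\theta+\delta)+\varepsilon_t\quad\text{(second segment)}.$$
The baseline $\theta\in\mathbb R^p$ is unknown. The policy stands for everything that produces the features, including the bandit algorithm and the source of contexts. For one arm of a disjoint linear model, we put $x_t=0$ when the arm is not pulled.

A *detector* is a randomized function $\psi\in\{0,1\}$ of all the pairs $(x_t,y_t)$. Within a segment, $X_j$, $Y_j$ and $V_j=X_j^\top X_j$ denote the design matrix, reward vector and Gram matrix of window $j$. Throughout, $Z\sim N(0,I_p)$, and $c,C$ are positive universal constants that may change from line to line.

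### 2.2 Adaptively Sampled Environment

**Assumption 1 (Gaussian reward).** Given the past and $x_t$, the noise $\varepsilon_t$ is $N(0,1)$.

**Assumption 2 (Well conditioned windows).** For a given $\xi\ge1$, guarantees are required only on the observable event
$$\mathcal G=\Big\{\tfrac1kI\preceq V_j\preceq\tfrac\xi kI\ \text{ in all } 2k \text{ windows}\Big\}.$$

Any positive definite reference matrix fixed in advance can be turned into $I$ by a change of coordinates. Thus $\|\delta\|^2$ is the *energy* of the change, that is, sample size times squared change in mean reward. On $\mathcal G$, the Gram matrices of the two segments agree within a factor $\xi$, as Ding et al. require.

**Definition 1.** A set $\Theta\subset\mathbb R^p$ is *detectable* if some detector satisfies, for every policy, every $\theta$ and every $\delta\in\Theta$,
$$P_{\theta,0}(\psi=1,\ \mathcal G)\le\tfrac1{10},\qquad P_{\theta,\delta}(\psi=0,\ \mathcal G)\le\tfrac1{10}.$$

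**Definition 2.** A set $\Theta$ is *$(\sigma^2,L)$-separable* if some test $f:\mathbb R^p\to[0,1]$ satisfies $Ef(\sigma Z)\le e^{-L}$ and $Ef(\delta+\sigma Z)\ge\frac12$ for all $\delta\in\Theta$.

Definition 2 is the classical fixed-design problem at level $e^{-L}$. We compare the critical radii
$$r_{\rm ad}(\Theta)=\inf\{r>0:r\Theta\text{ is detectable}\},\qquad r_{\rm fix}(\Theta,L)=\inf\{r>0:r\Theta\text{ is }(1,L)\text{-separable}\}.$$
The comparison involves
$$\rho=\frac{\xi-1}{\xi+1},\qquad \Lambda=\rho^{2k}\,p\log(1+\xi),\qquad \kappa=\min(k,\xi).$$

### 2.3 Proposed Algorithm: Smoothed Window Test

The algorithm converts any fixed-design test into a detector. Each window corrects the bias left by the earlier ones. Artificial noise then makes the remaining error exactly Gaussian, up to a bounded perturbation, and the test is smoothed to tolerate that perturbation.

**Algorithm 1.** Input: a test $f$, an integer $1\le m\le k$, and $0<\beta\le1/30$. Let $\sigma^2=2k$ if $m=1$, and $\sigma^2=2k\xi/m$ otherwise. Set
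$$\eta=k(1-\rho),\qquad u=1+\sqrt{2\log(1/\beta)},\qquad b=2\rho^{k-m+1}\sqrt{2p\log(1+\xi)+4\log(1/\beta)}.$$

1. If $\mathcal G$ fails, raise no alarm.
2. On the first segment, let $\hat\theta$ be the least squares estimator. Put $R_0=0$ and, for $j=1,\dots,k$,
$$U_j=R_{j-1}+\tfrac{\mathbf 1\{j\le m\}}mI,\qquad R_j=U_j(I-\eta V_j).$$
3. Compute $\tilde\theta=\eta\sum_jU_jX_j^\top Y_j+R_k\hat\theta$ and $Q=\eta^2\sum_jU_jV_jU_j^\top$. Compute $\tilde\theta'$ and $Q'$ in the same way on the second segment.
4. Draw an independent $Z'\sim N(0,I)$ and set $\tilde\delta=\tilde\theta'-\tilde\theta+(\sigma^2I-Q-Q')^{1/2}Z'$.
5. Let $h(y)=Ef(y+\sigma Z)$ and $B=\{h\ge1/4\}$. Raise an alarm if $\operatorname{dist}(\tilde\delta,B)\le b+\sigma u$.

When $f$ is the chi-square test, step 5 simply thresholds $\|\tilde\delta\|$.

## 3 Analysis

Complete proofs are in the Appendix. The first two lemmas control the errors of Algorithm 1.

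**Lemma 1.** On $\mathcal G$ we have $Q+Q'\preceq\sigma^2I$. For every policy, $\theta$ and $\delta$, there is a vector $Z\sim N(0,I)$ on the same probability space such that
$$P\big(\mathcal G,\ \|\tilde\delta-\delta-\sigma Z\|>b\big)\le2\beta.$$

**Lemma 2.** Suppose $f$ shows that $\Theta$ is $(2\sigma^2,L)$-separable, with
$$L\ge C\big(\log(1/\beta)+\sigma^{-2}\rho^{2(k-m+1)}p\log(1+\xi)\big).\tag{1}$$
Then both error probabilities in Definition 1 are at most $3\beta$ for Algorithm 1.

The next lemma is the core of the lower bound. It says that a policy can erase a shift of the parameter completely while keeping all windows well conditioned.

**Lemma 3.** Let $n\ge p\lceil\log(1+\xi)\rceil$, $\Delta^2=c\Lambda/\kappa^2$ and $\|v_1-v_0\|\le\Delta$. There are two sampling rules for one segment, each allowed to depend on the parameter $\phi$ of that segment, with the following property. If $\phi\sim N(v_i,I/4)$ and rule $i$ is used, then the law of the data is the same for $i=0$ and $i=1$. With probability at least $0.98$, all $k$ windows satisfy the bounds in Assumption 2.

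*Proof Sketch.* Features orthogonal to the difference $w$ of the two posterior means carry no evidence, but they leave the direction $w$ unexplored. The rules therefore consult $\phi$ with opposite signs. This turns $w$ through an angle $\omega$ without revealing which rule is in use, and the missing direction can then be sampled. The condition number is $(1+\cos\omega)/(1-\cos\omega)$, which equals $\xi$ when $\cos\omega=\rho$. Each window thus lengthens $w$ by the factor $1/\rho$, matching the contraction by $\rho$ in Algorithm 1. ∎

Combining these lemmas with a transport argument gives the main result.

**Theorem 1.** Let $p\ge2$, $k\ge1$, $\xi\ge1$ and $n\ge p\lceil\log(1+\xi)\rceil$. For every nonempty $\Theta\subset\mathbb R^p$,
$$\frac c\kappa\;r_{\rm fix}(\Theta,2+\Lambda)\ \le\ r_{\rm ad}(\Theta)\ \le\ C\sqrt k\;r_{\rm fix}(\Theta,2+\Lambda).$$

For $k=1$, the two sides match up to universal constants.

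**Corollary 1.** Let $k=1$. For the unit sphere $\mathbb S$ and any unit vector $v$,
$$r_{\rm ad}(\mathbb S)^2\asymp\sqrt p+p\log\xi,\qquad r_{\rm ad}(\{v\})^2\asymp1+p\min(\log\xi,\log^2\xi).$$
If $\xi\ge2$, then $r_{\rm ad}(\Theta)^2\asymp p\log\xi$ for every nonempty $\Theta\subset\mathbb S$.

Under a fixed design, the first two rates are $\sqrt p$ and $1$. Already at $\xi=2$, adaptivity removes the gap between testing and estimation, and removes all benefit of sparsity in the change.

**Corollary 2.** Fix $\xi>1$ and $\gamma\in(0,1)$, and let $k_*=\log p/(2\log(1/\rho))$.

- If $k\ge(1+\gamma)k_*$, then $r_{\rm ad}(\Theta)\le C_{\xi,\gamma}\,r_{\rm fix}(\Theta,2)$ for every nonempty $\Theta$.
- If $k\le(1-\gamma)k_*$, then $r_{\rm ad}(\{v\})^2\ge c_\xi\,p^\gamma$ for every unit vector $v$.

**Remark 1.** Definition 1 asks for a guarantee over all pairs of policy and parameter, as self-normalized confidence sets provide. The policies in the lower bound are accordingly tailored to the parameter. Theorem 1 does not say that LinUCB itself is this unfavorable. Section 4.3 gives a lower bound for a single known policy that has no access to the parameter.

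## 4 Extensions

### 4.1 Online Multiscale Detection

Consider $T\ge2$ rounds with deterministic but unknown changepoints, and fix $\lambda>0$. Put $m=1+\lceil\xi\log p\rceil$ and $k=2m$. At each time and for each dyadic $n$, apply Algorithm 1 to the last $2kn$ rounds, with features divided by $\sqrt{\lambda kn}$. Use $\beta=1/(30T^3)$ and the chi-square test of level $T^{-C}$.

**Corollary 3.** For every policy, with probability at least $1-1/T$, no test whose rounds contain no changepoint raises an alarm. Suppose a change $\delta$ has $kn$ stationary rounds on each side, where $n$ is dyadic and
$$kn\,\lambda\|\delta\|^2\ge C\xi\big(\sqrt{p\log T}+\log T\big).$$
Outside an event of probability $1/T$, an alarm is raised within $kn$ rounds of the change whenever these $2k$ windows satisfy $\lambda nI\preceq V_j\preceq\xi\lambda nI$.

So all rounds can be pooled, and the delay has no factor $\sqrt T$. Forced exploration is still needed for directions that the bandit stops sampling.

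### 4.2 Known Baseline

Suppose the detector knows $\theta$. This is the classical signal detection problem with an adaptive design. The dimension in the exponent is now replaced by the energy.

**Theorem 2.** Let $\theta$ be known, $k=1$ and $1\le\xi\le2$. Let $\Theta$ be a nonempty subset of the sphere of radius $r$.

(a) If $\Theta$ is $(2,\,C(1+\rho^2r^2))$-separable, then it is detectable.

(b) If $\Theta$ is detectable and $n\ge Cp(1+r^4)$, then it is $(1/4,\,2+c\rho^2r^2)$-separable.

In particular, $r_{\rm ad}(\mathbb S)^2\asymp\sqrt p+p\log^2\xi$ when $n\ge Cp^3$.

### 4.3 Known Policy without Conditioning

Let each segment have $T$ rounds, with $\|x_t\|\le1$. The second parameter is known to be zero, and the first is $\delta$, with $\|\delta\|\le1$. Let $\mathcal E=\sum_{t\le T}(x_t^\top\delta)^2$ be the realized energy.

**Theorem 3.** Fix $p\ge2$ and $\gamma\in(0,1)$, and let $T\to\infty$.

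(a) Some detector satisfies, uniformly over policies and $\delta$,
$$P_0(\psi=1)+P_\delta\big(\psi=0,\ \mathcal E\ge(1+\gamma)(p-1)\log T\big)\to0.$$

(b) There is one deterministic policy, producing equal Gram matrices on the two segments, under which every detector satisfies
$$P_0(\psi=1)+\sup_\delta P_\delta\big(\psi=0,\ \mathcal E\ge(1-\gamma)(p-1)\log T\big)\ge1-o(1).$$

Thus comparing the two Gram matrices only with each other gives no protection. The energy of order $p\log T$ that Ding et al. require is more than preselected rounds need, but it is necessary for pooled rounds in general.

## 5 Conclusion

For change detection in the Gaussian linear model, adaptive sampling has the same effect as an explicit reduction of the significance level. The equivalence holds for every set of alternatives. A single conditioning check leaves a price proportional to the dimension, and logarithmically many checks are necessary and sufficient to remove it. Our results concern detection rather than regret. It remains open to close the polynomial factor in $k$ in Theorem 1 and to extend the upper bounds to general sub-Gaussian noise.

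## A Proofs for the Unknown Baseline Setting

Write $A^s$ for the closed $s$-neighborhood of a set $A$, $\Phi$ for the standard normal distribution function, and $\Pi_w$ for the projection onto $w^\perp$. We use four published results.

- **Self-normalized bound** (Abbasi-Yadkori et al., 2011). For predictable $x_t$ and $V=\sum x_tx_t^\top$, with probability at least $1-\beta$,
$$\Big\|\sum x_t\varepsilon_t\Big\|^2_{(I+V)^{-1}}\le\log\det(I+V)+2\log(1/\beta).$$
- **Isoperimetry** (Borell, 1975). If $P(Z\in A)\ge\Phi(a)$, then $P(Z\in A^s)\ge\Phi(a+s)$.
- **Coupling** (Strassen, 1965). If $P_1(A)\le P_0(A^s)+q$ for all closed $A\subset\mathbb R^p$, then some coupling of $P_0$ and $P_1$ has distance at most $s$ with probability at least $1-q$.
- **Chi-square tail** (Laurent and Massart, 2000). $P(\|Z\|^2>p+2\sqrt{pL}+2L)\le e^{-L}$.

By sufficiency, one observation from $N(\delta,\sigma^2I)$ can be randomized into independent observations from $N(\delta,\sigma_i^2I)$ whenever $\sum_i\sigma_i^{-2}\le\sigma^{-2}$. We call this *splitting*. In particular, separability is preserved when the variance decreases.

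### A.1 Proof of Lemma 1

Work on $\mathcal G$ and on the first segment. The second segment is identical. The eigenvalues of $\eta V_j$ lie in $[1-\rho,1+\rho]$, so $\|I-\eta V_j\|\le\rho$. Hence
$$\|U_j\|\le\frac1m\sum_{i=1}^{\min(j,m)}\rho^{j-i},\qquad\|R_k\|\le\rho^{k-m+1}.$$
It follows that $\max_j\|U_j\|\le\frac1{m(1-\rho)}$ and $\sum_j\|U_j\|\le\frac1{1-\rho}$. Therefore $\|Q\|\le k\xi/m$.

If $m=1$, then $U_1=I$, $U_{j+1}=R_j$, and
$$U_jU_j^\top-R_jR_j^\top=U_j\,\eta V_j(2I-\eta V_j)\,U_j^\top\succeq\frac{\eta^2}kU_jV_jU_j^\top.$$
Summing over $j$ gives $Q\preceq kI$. In both cases $Q+Q'\preceq\sigma^2I$.

Since $\eta\sum_jU_jV_j=\sum_j(U_j-R_j)=I-R_k$, we have
$$\tilde\theta-\theta=\sum_t\eta U_{j(t)}x_t\varepsilon_t+R_k(\hat\theta-\theta),\tag{2}$$
where $j(t)$ is the window of round $t$. The Gram matrix $V$ of the segment satisfies $I\preceq V\preceq\xi I$, so $V^{-2}\preceq2(I+V)^{-1}$. Outside an event of probability $\beta$, the self-normalized bound gives
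$$\|\hat\theta-\theta\|^2\le2p\log(1+\xi)+4\log(1/\beta).$$
The last term of (2) then has norm at most $b/2$.

Now drop the restriction to $\mathcal G$. Let $a_t=\mp\eta U_{j(t)}x_t$, with the minus sign on the first segment. This vector is determined before $\varepsilon_t$, because $U_j$ depends only on earlier windows. Replace $a_t$ by zero from the first round at which $\sum_{s\le t}a_sa_s^\top\preceq\sigma^2I$ would fail. On $\mathcal G$ nothing is replaced. Put
$$M=\sum_ta_t\varepsilon_t,\qquad\bar Q=\sum_ta_ta_t^\top,\qquad\sigma Z=M+(\sigma^2I-\bar Q)^{1/2}Z'.$$
Successive conditioning gives $E\exp(\mathrm iv^\top M+v^\top\bar Qv/2)=1$ for every $v$. Integrating out $Z'$ then gives $E\exp(\mathrm iv^\top\sigma Z)=e^{-\sigma^2\|v\|^2/2}$, so $Z\sim N(0,I)$. Subtracting (2) for the two segments finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $\delta\in\Theta$. Since $0\le h\le1$ and $Eh(\delta+\sigma Z)\ge1/2$, we have $P(\delta+\sigma Z\in B)\ge1/3\ge\Phi(-1)$. By isoperimetry, $\operatorname{dist}(\delta+\sigma Z,B)\le\sigma u$ with probability at least $1-\beta$. With Lemma 1, the probability of a miss on $\mathcal G$ is at most $3\beta$.

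Let $\delta=0$ and $s=2b/\sigma+u$. Outside the event of Lemma 1, an alarm implies $\operatorname{dist}(\sigma Z,B)\le\sigma s$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$h(y')^2\le h(y)\exp(\|y-y'\|^2/\sigma^2).$$
The set $B$ is closed, so such an alarm implies $h(\sigma Z)\ge e^{-s^2}/16$. Since $Eh(\sigma Z)\le e^{-L}$, this has probability at most $16e^{s^2-L}$. By (1) and $\sigma^2\ge2$, that is at most $\beta$. ∎

### A.3 Proof of Lemma 3

If $v_0=v_1$, use a fixed design. Otherwise $\xi>1$. The two rules build a *transcript*, consisting of the data and some auxiliary draws. They maintain the following invariant.

> The transcript has the same law for $i=0,1$. There are functions $\mu_0,\mu_1,\nu$ of the transcript such that, under rule $i$, the conditional law of $\phi$ is $N(\mu_i,\nu I)$.

Initially $\mu_i=v_i$ and $\nu=1/4$. Write $w=\mu_1-\mu_0$. We use three moves.

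**Shrink.** Suppose the conditional laws are $N(\mu_i,\Sigma)$ and $\nu'I\preceq\Sigma$. Represent $\phi-\mu_i=g+g'$ with independent $g\sim N(0,\Sigma-\nu'I)$ and $g'\sim N(0,\nu'I)$. Rule $i$ draws $g$ from its conditional law given $\phi$ and appends it to the transcript. The law of $g$ does not depend on $i$. Both means move by $g$, so $w$ is unchanged, and the covariance becomes $\nu'I$.

**Measure $A$,** where $A\succeq0$ and $Aw=0$. Play the rows of a matrix $X$ with $X^\top X=A$. Since $X\mu_0=X\mu_1$, the rewards have the same law $N(X\mu_i,I+\nu XX^\top)$ under both rules. Both posterior means move by the same vector $\nu X^\top(I+\nu XX^\top)^{-1}(Y-X\mu_i)$. The posterior covariance is $(\nu^{-1}I+A)^{-1}$. Shrink it to $\nu'=(\nu^{-1}+\|A\|)^{-1}$. Then $w$ is unchanged and $\nu-\nu'\le\nu^2\|A\|$.

**Turn.** Let $O_1=I$ and $O_0=I-2\Pi_w$. Both are orthogonal involutions. Rule $i$ draws a Brownian bridge $(W_s)_{s\le\nu}$ from $0$ to $O_i(\phi-\mu_i)$. Given the transcript, $W$ is a standard Brownian motion under either rule. Append its path up to a stopping time $\tau<\nu$. By the strong Markov property, the conditional law of $\phi$ becomes $N(\mu_i+O_iW_\tau,(\nu-\tau)I)$. The new difference is $w'=w+2\Pi_wW_\tau$. If $\omega$ is the angle between $w$ and $w'$, then
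$$\|w'\|^2=\|w\|^2+4\|\Pi_wW_\tau\|^2,\qquad\cos\omega=\|w\|/\|w'\|.\tag{3}$$

A *stage of weight $a$* measures $a\Pi_w$, turns $w$ into $w'$, and measures $azz^\top$. Here $z$ is a unit vector in $\operatorname{span}(w,w')$ orthogonal to $w'$. A stage takes $p$ rounds. Its Gram matrix equals $aI$ on the orthogonal complement of this plane. On the plane, it is $a$ times the sum of two rank-one projections at angle $\omega$. Its extreme eigenvalues are therefore
$$a(1-\cos\omega)\quad\text{and}\quad a(1+\cos\omega).\tag{4}$$
Unused rounds play $x_t=0$. Put $J=\lfloor\log_4(\xi)/(2k)\rfloor$ and $J_0=81000$.

**Case 1: $J<J_0$.** Then $\log(1+\xi)\le C\kappa$. First shrink to $\nu_0=1/(2(1+\xi))$. In each window, run one stage of weight $(1+\xi)/(2k)$, and stop the turn when $\|w'\|=\|w\|/\rho$. By (3) and (4), the window has extreme eigenvalues $1/k$ and $\xi/k$. If the total turning time reaches $\nu_0/4$, give up and play zero thereafter.

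All measurements together lower $\nu$ by at most $\nu_0^2(1+\xi)=\nu_0/2$. So $\nu\ge\nu_0/4$ throughout, and every turn is well defined. By (3) and optional stopping, the expected total turning time is at most
$$\frac{\Delta^2(\rho^{-2k}-1)}{4(p-1)}.$$
Also $(1+\xi)(1-\rho^{2k})\le\min(2\xi,4k)\le4\kappa$. By Markov's inequality, the probability of giving up is at most
$$\frac{8\kappa\Delta^2}{(p-1)\rho^{2k}}\le\frac{16c\log(1+\xi)}\kappa\le0.02$$
for small enough $c$.

**Case 2: $J\ge J_0$.** Run $N=kJ$ stages, $J$ in each window. This fits because $pJ\le n$. Stage $l$ starts with $\nu=4^{-l}$, has weight $4^l/2$, and turns for the fixed time $\tau_l=4^{-l}/3$. Its three steps bring $\nu$ to $\frac23$, $\frac13$ and $\frac27$ times $4^{-l}$. We then shrink to $4^{-l-1}$.

We have $4k\le4^N\le\sqrt\xi$. By (4), every window has largest eigenvalue at most $\sum_{l\le N}4^l\le\frac43\sqrt\xi\le\xi/k$.

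Let $w_l$ be the difference after stage $l$. By (3), $\|w_l\|^2=\|w_{l-1}\|^2+4\tau_l\chi_l$, where the $\chi_l$ are independent $\chi^2_{p-1}$ variables. Since $1-\cos\omega\ge\frac12\sin^2\omega$, stage $l$ has smallest eigenvalue at least
$$\frac{4^l}2\cdot\frac{2\tau_l\chi_l}{\|w_l\|^2}\ge\frac{\chi_l}{3\|w_N\|^2}.$$

We have $E\sum_l4\tau_l\chi_l\le\frac49(p-1)$, so $\|w_N\|^2\le\Delta^2+45(p-1)$ with probability at least $0.99$. The Chernoff bound gives $P(\chi^2_d\le qd)\le(eq)^{d/2}\le eq$ for $d\ge2$ and $q\le1/e$. So with probability at least $0.99$, the $\chi_l$ sum to at least $J(p-1)/(300k)$ in every window.

In this case $\kappa=k$, and $\Delta^2\le J(p-1)/1800$ for small enough $c$. Also $45\le J/1800$. On the two events above, $\|w_N\|^2\le J(p-1)/900$, and every window has smallest eigenvalue at least $1/k$.

In both cases the data are part of the transcript, so their law does not depend on $i$. All choices can be made measurably in $(v_0,v_1)$. ∎

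### A.4 Proof of Theorem 1

We first record three facts about the fixed-design problem.

**Lemma 4.**

(a) If $\Theta$ is not $(\sigma^2,L)$-separable, there is a finitely supported prior on $\Theta$ under which every test of level $e^{-L}$ has average power below $1/2$.

(b) If $\Theta$ is $(\sigma^2,L)$-separable with $L\ge2$, then it is $(\sigma^2/M,\,ML/7)$-separable for every even $M$.

(c) For $L\ge2$, we have $r_{\rm fix}(\mathbb S,L)^2\asymp\sqrt{pL}+L$, attained by the chi-square test, and $r_{\rm fix}(\{v\},L)^2\asymp L$ for a unit vector $v$.

*Proof.* (a) Tests of level $e^{-L}$ form a convex, weak-\* compact subset of $L^\infty$, and each power is a continuous linear functional on it. So there are finitely many $\delta$ at which power $1/2$ cannot be attained simultaneously. Strictly separate the compact convex set of their power vectors from the orthant of vectors with all entries at least $1/2$. The normalized separating vector is the prior.

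(b) Split the observation into $M$ copies, and reject if at least $M/2$ of the tests reject. The power is at least $1/2$. The level is at most $2^Me^{-ML/2}\le e^{-ML/7}$.

(c) For the sphere, the upper bound follows from the chi-square tail and Chebyshev's inequality, since $\|\delta+Z\|^2$ has mean $p+r^2$ and variance $2p+4r^2$ when $\|\delta\|=r$. For the lower bound, let $\delta$ be uniform on $\{\pm r/\sqrt p\}^p$. Under the null, the likelihood ratio has second moment
$$\cosh(r^2/p)^p\le\exp\big(\min(r^4/(2p),\,r^2)\big).$$
By Cauchy–Schwarz, separability forces this moment to be at least $e^L/4\ge e^{0.3L}$. For a single vector, use the one-sided test and the second moment $e^{r^2}$. ∎

**Upper bound.** Suppose $r\Theta$ is $(1,2+\Lambda)$-separable. By Lemma 4(b), $2\sqrt{kM}\,r\Theta$ is $(4k,\,M(2+\Lambda)/7)$-separable. For a large even constant $M$, Lemma 2 with $m=1$ and $\beta=1/30$ shows that this set is detectable.

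**Lower bound.** Let $\Theta'=r\Theta$ be detectable by $\psi$. Taking $\theta=0$ and a fixed design with $V_j=I/k$ shows that $\Theta'$ is $(1,\log10)$-separable. If $\Delta>0$, we claim that it is also $(1/4,L)$-separable with $L=\log2+2\Delta^2$.

Suppose not, and let $\pi$ be the prior from Lemma 4(a). Put $P_0=N(0,I/4)$ and $P_1=\pi*P_0$. If $P_1(A)\ge1/2$, then $P_0(A)>e^{-L}\ge\Phi(-2\Delta)$, and isoperimetry gives $P_0(A^\Delta)\ge1/2$. Therefore $P_1(A)\le P_0(A^\Delta)+1/2$ for all closed $A$. By Strassen's theorem, there is a random pair $(v_0,v_1)$ with marginals $P_0,P_1$ such that
$$P(\|v_1-v_0\|\le\Delta)\ge1/2.$$

Define two experiments. In both, $\theta\sim N(0,I)$, and the first segment uses a fixed design with $V_j=I/k$. In experiment 0 we set $\delta=0$. In experiment 1 we draw $\delta\sim\pi$ independently. Let $\bar\theta$ be the posterior mean of $\theta$ after the first segment. Then $\theta-\bar\theta\sim N(0,I/2)$ is independent of the data of that segment.

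Hence in experiment $i$, the vector $\phi=\theta+\delta-\bar\theta$ has the law of $v_i+G$, where $G\sim N(0,I/4)$ is independent of the pair. The policy draws $(v_0,v_1)$ from its conditional law given $v_i+G=\phi$. The pair has the same law in both experiments and is independent of the first segment. Given the pair and the first segment, $\phi\sim N(v_i,I/4)$.

If $\|v_1-v_0\|\le\Delta$, the policy runs rule $i$ of Lemma 3 on the rewards $y_t-x_t^\top\bar\theta$. Otherwise it uses a fixed design. For each fixed $(\theta,\delta)$ this is a legitimate randomized policy. Averaging Definition 1 over $(\theta,\delta)$ gives
$$P^{(0)}(\psi=1,\ \mathcal G)+P^{(1)}(\psi=0,\ \mathcal G)\le0.2.$$
Given a pair at distance at most $\Delta$, the data have the same law in both experiments, and $\mathcal G$ has probability at least $0.98$. So the left side is at least $0.49$. This contradiction proves the claim.

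Since $\max(\log10,\ \log2+2\Delta^2)\ge2+\Delta^2/5$, the set $\Theta'$ is $(1/4,\,2+c\Lambda/\kappa^2)$-separable. By Lemma 4(b) with $M\asymp\kappa^2$, the set $C\kappa r\Theta$ is $(1,2+\Lambda)$-separable. ∎

### A.5 Proofs of Corollaries 1–3

**Corollary 1.** By Theorem 1 and Lemma 4(c), the two squared radii are of order $\sqrt{p(1+\Lambda)}+\Lambda$ and $1+\Lambda$. Here $\Lambda\asymp p\log^2\xi$ for $\xi\le2$, and $\Lambda\asymp p\log\xi$ for $\xi\ge2$. Every nonempty $\Theta\subset\mathbb S$ lies between a single vector and $\mathbb S$.

**Corollary 2.** For the first claim, take $m=k-\lceil k_*\rceil+1\ge\gamma k/(1+\gamma)$. Then $\rho^{2(k-m+1)}p\le1$ and $\sigma^2\le2\xi(1+1/\gamma)$. Apply Lemmas 2 and 4(b). For the second claim, $\Lambda\ge p^\gamma\log2$ and $\kappa\le\xi$. Apply Theorem 1 and Lemma 4(c).

**Corollary 3.** Here $\sigma^2=4\xi$. Since $\rho\le e^{-2/\xi}$, we have $\rho^{2(k-m+1)}p\le1$, so (1) holds with $L=C\log T$. After rescaling, the change has energy $kn\lambda\|\delta\|^2$. Apply Lemmas 2 and 4(c), with a union bound over at most $T^2$ tests. ∎

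## B Proofs for the Known Baseline Setting

### B.1 Proof of Theorem 2

Subtract the baseline, so that the second segment has parameter $\delta$.

**(a)** Run steps 2 and 3 on the second segment with $m=1$, replacing $\hat\theta$ by $0$. Then $Q'\preceq I$, and the last term of (2) has norm at most $\rho r$. Set $\tilde\delta=\tilde\theta'+(I-Q')^{1/2}Z'$. The proofs of Lemmas 1 and 2 apply with $\sigma=1$ and $b=\rho r$.

**(b)** Take $c=10^{-3}$ and $L=2+c\rho^2r^2$. A fixed design shows that $\Theta$ is $(1,\log10)$-separable, so we may assume $\rho^2r^2\ge300$. Suppose $\Theta$ is not $(1/4,L)$-separable, and let $\pi$ be the prior from Lemma 4(a).

Put $a=(1+\xi)/2$ and $N=\lfloor n/p\rfloor-1$. The policy starts with $N$ sweeps of $p$ rounds. Before sweep $l$, it computes the posterior mean of $\delta$ under $\pi$ and takes a unit vector $z_l$ parallel to it. If the mean is zero, $z_l$ is arbitrary. The sweep has Gram matrix $(a/N)\Pi_{z_l}$.

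Given the past, the chi-square divergence of this sweep under $\pi$ from the same sweep under $\delta=0$ is
$$E\exp\big(\tfrac aN\delta^\top\Pi_{z_l}\delta'\big)-1\le(ar^2/N)^2,$$
where $\delta,\delta'$ are independent posterior draws. The inequality holds because the exponent has mean zero and $e^x\le1+x+x^2$ for $|x|\le1$. The total Kullback–Leibler divergence is thus at most $a^2r^4/N$. By Pinsker's inequality and the assumption on $n$, the total variation distance is at most $0.05$.

Let $D=\frac1N\sum_lz_lz_l^\top$. A last sweep has Gram matrix $a\Pi_\delta D\Pi_\delta$. Under the null, the policy uses a posterior draw in place of $\delta$. The rewards of this sweep are pure noise in both cases. So the same Markov kernel is applied to the earlier data, and the total variation distance remains at most $0.05$.

The final Gram matrix is $a(I-D+\Pi_\delta D\Pi_\delta)$. Since $0\preceq D\preceq I$,
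$$\|D-\Pi_\delta D\Pi_\delta\|\le2\|D\delta\|/r\le2\|D^{1/2}\delta\|/r.$$
With a fixed design on the first segment, $\mathcal G$ therefore holds whenever $\|D^{1/2}\delta\|\le\rho r/2$. Detectability forces $P_\pi(\mathcal G)\le0.1+0.1+0.05$. Hence $\|D^{1/2}\delta\|>\rho r/2$ with probability at least $3/4$.

Now split one observation from $N(\delta,I/4)$ into $N$ observations of variance $N/a$ and one observation $Y$ of variance $1$. This is possible because $a+1\le4$. Use the first $N$ to simulate the sweeps and obtain $D$. Reject if $\|D^{1/2}Y\|>\rho r/4$.

Since $\operatorname{tr}D=1$, Jensen's inequality gives $E\exp(Z^\top DZ/4)\le\sqrt2$ for $Z$ independent of $D$. So
$$P\big(\|D^{1/2}Z\|>\rho r/4\big)\le\sqrt2\,e^{-\rho^2r^2/64}\le e^{-L}.$$
This test has level $e^{-L}$ and average power at least $3/4-e^{-2}>1/2$. That contradicts the choice of $\pi$.

**The sphere.** By (b) and Lemma 4(c), detectability with $r^2\le p$ requires $r^2\ge c\sqrt{p(1+\rho^2r^2)}$. This gives $r^2\ge c(\sqrt p+\rho^2p)$. The matching upper bound follows from (a) when $\rho$ is below a small universal constant, and from Corollary 1 otherwise. Finally, $\rho\asymp\log\xi$ for $\xi\le2$. ∎

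### B.2 Proof of Theorem 3

Let $S=\sum_{t\le T}x_ty_t$, $V=\sum_{t\le T}x_tx_t^\top$ and $M=\sum_{t\le T}(x_t^\top\delta)\varepsilon_t$. The log-likelihood ratio of $\delta$ against $0$ is $\mathcal E/2+M$. For every $s$, we have $E\exp(sM-s^2\mathcal E/2)=1$. Take $s=\pm(\log T)^{-1/4}$ and apply Markov's inequality. With probability tending to one, uniformly over policies and $\delta$,
$$|M|\le\tfrac12(\log T)^{-1/4}\mathcal E+\sqrt{\log T}.\tag{5}$$

**(a)** For $\nu=4^{-j}$ with $0\le j\le\lceil\log_2T\rceil$, let $F_\nu$ be the average of $\exp(v^\top S-v^\top Vv/2)$ over $v\sim N(0,\nu I)$. Raise an alarm if some $F_\nu\ge\log^2T$. Each $F_\nu$ has mean one under the null, so the false alarm probability is $O(1/\log T)$.

The energy condition can hold only if $\|\delta\|^2\ge1/T$. In that case some $\nu$ in the grid lies in $[\|\delta\|^2,4\|\delta\|^2]$. The Gaussian integral gives
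$$\log F_\nu=\max_v\Big(v^\top S-\frac{v^\top Vv}2-\frac{\|v\|^2}{2\nu}\Big)-\frac12\log\det(I+\nu V).$$
Evaluate the maximum at $v=\delta$, and apply Hadamard's inequality in an orthonormal basis containing $\delta/\|\delta\|$. This yields
$$\log F_\nu\ge\frac{\mathcal E}2+M-\frac12-\frac12\log(1+4\mathcal E)-\frac{p-1}2\log(1+T).$$
On (5), if $\mathcal E\ge(1+\gamma)(p-1)\log T$, the right side exceeds $2\log\log T$ for large $T$.

**(b)** Let $\pi_0=N(0,\nu I)$ with $\nu=1/\log T$, so that $\|\delta\|\le1$ with probability tending to one. Put $H=(1-\gamma/2)(p-1)\log T$ and $q=H/T$. Let $\pi_t=N(\mu_t,\Sigma_t)$ be the posterior after round $t$.

In the first segment, the policy chooses $x_t$ in the span of the top two eigenvectors of $\Sigma_{t-1}$, with
$$x_t^\top\mu_{t-1}=0,\qquad x_t^\top\Sigma_{t-1}x_t=q.$$
The second segment repeats the same features. Its rewards are pure noise, and the two Gram matrices are equal.

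We have $\det\Sigma_t=\nu^p(1+q)^{-t}$ and $\Sigma_t\preceq\nu I$. So the second largest eigenvalue of $\Sigma_t$ is at least $\nu e^{-H/(p-1)}=\nu T^{-1+\gamma/2}$. Hence $\|x_t\|^2\le HT^{-\gamma/2}\log T\le1$ for large $T$.

Under the prior, $y_1,\dots,y_T$ are i.i.d. $N(0,1+q)$. Under the null, they are i.i.d. $N(0,1)$. In both cases the features are the same functions of past rewards. Under the prior, the log-likelihood ratio $\ell$ of these two laws has mean at most $Tq^2/4$ and variance $Tq^2/2$. Both tend to zero. So $\ell=o_P(1)$, and the total variation distance tends to zero.

It remains to compute the energy. By Bayes' formula,
$$\frac{\mathcal E}2+M-\ell=\log\frac{\pi_T(\delta)}{\pi_0(\delta)}=\frac T2\log(1+q)+\frac{\|\delta\|^2}{2\nu}-\frac12\|\delta-\mu_T\|^2_{\Sigma_T^{-1}}.$$
Both $\|\delta\|^2/\nu$ and $\|\delta-\mu_T\|^2_{\Sigma_T^{-1}}$ are $\chi^2_p$ variables, so the right side is $H/2+O_P(1)$. With (5), this gives $\mathcal E=(1+o_P(1))H$. Thus $\mathcal E\ge(1-\gamma)(p-1)\log T$ with probability tending to one, while the data are asymptotically indistinguishable from the null. Bounding the prior average by the supremum over $\|\delta\|\le1$ finishes the proof. ∎
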